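# Online sparse learning near capacity requires weak connections and rapid rewiring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse networks take in new memories by creating and removing connections. How close to capacity can a network work if it must do this gradually? We study a perceptron with $k\ll N$ connections that must hold the $m$ most recent random associations, where $m$ is a fraction $1-\varepsilon$ of its capacity. We prove three laws that bind every learner, whatever its computing power. First, gradual learning takes $\exp(\varepsilon^{-\Theta(1)})$ rounds of rewiring per memory lifetime. Second, as $\varepsilon\to0$, it forces one explicit distribution of connection strengths and the removal of the weakest connections first. Third, forbidding weights below $\gamma$ times the typical weight costs no capacity offline, but costs a fraction $\Theta(\gamma^2)$ online. A local learning rule provides the upper bounds.

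## INTRODUCTION

The wiring of a sparse network is rarely permanent. Cortical spines appear and disappear throughout life, and the small ones are the most transient [1]. Methods for training sparse artificial networks likewise prune weak connections and grow replacements [2,3]. In both settings the network must keep working while it is rewired. It is natural to ask what this requirement costs and whether pruning by magnitude is the right way to meet it.

The static tradeoff between sparsity and capacity has been studied in the perceptron, by counting [4] and by replica theory [5-7]. Baig and Stepanyants [6] compared the optimal $\ell_0$ constraint with a *gap* constraint, which forbids weak connections. They found the two nearly equally efficient, proposed the *gap* constraint as the one suited to online learning, and left its complexity open. Rigorous limits on perceptron learning mostly concern dense models and restricted algorithms: those that are stable or predictable under perturbations of the data [8,9,11], or that fix one weight at a time [10]. Connected paths of solutions have also been examined with statistical physics methods [12]. These works do not determine how much rewiring a sparse learner needs.

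Here we show that in a very sparse perceptron the comparison of [6] is reversed. The *gap* constraint is asymptotically as good as $\ell_0$ for a fixed set of memories. When the memories change, it creates a barrier that no gradual learner can cross. The $\ell_0$ capacity can be approached online, but only with weak connections, and only with rewiring that grows exponentially on approach.

These conclusions follow from the geometry of the solutions. We prove that near capacity the wirings of *all* solutions are arranged approximately as the leaves of a tree, with strong connections near the root. We then construct a learning rule that moves through this tree in small steps.

## Associative memory storage with gradual rewiring

A perceptron with $N$ inputs receives a stream of associations $X^\mu\to y^\mu$, $\mu=1,\dots,3m$. All bits $X_j^\mu,y^\mu\in\{0,1\}$ are independent and unbiased. Weights $J$ and a threshold $h$ store association $\mu$ if

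$$(2y^\mu-1)\Big(\sum_{j=1}^N J_jX_j^\mu-h\Big)>0. \tag{1}$$

The *connections* are the indices with $J_j\ne0$. A *window* is a block of $m$ consecutive associations. A *solution* is a pair $(J,h)$ that has at most $k$ connections and stores a window.

We take $N\to\infty$ with $N/k\to\infty$ and $k\ge N^a$ for some fixed $a>0$. This includes taking $N\to\infty$ at fixed $p=k/N$ and then $p\to0$. The load is

$$m=\lfloor(1-\varepsilon)\,k\log_2(N/k)\rfloor. \tag{2}$$

Throughout, $c$ and $C$ denote positive absolute constants, and $\varepsilon>0$ is fixed and smaller than an absolute constant. The proposition and theorems hold with probability tending to one. We first confirm that $\varepsilon$ measures the distance from capacity.

**Proposition 1.** *No perceptron with $k$ connections stores the first $(1+\varepsilon)k\log_2(N/k)$ associations of a random stream. At the load of Eq. (2), every window has a solution whose nonzero weights are all equal.*

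Learning proceeds in sessions $t=0,\dots,2R$, where $1\le R\le m$ is the number of sessions in the lifetime of a memory. The window of session $t$ starts after association $\lfloor tm/R\rfloor$. Thus $R=m$ means that associations arrive one at a time.

A *learner* is any sequence of solutions $J^t$ for these windows. It may use unlimited computation, change its weights and threshold freely, and know the future. Its *turnover* is the largest number of connections created or removed in one session, divided by $k$. The *overlap* $\operatorname{ov}(J,J')$ is the number of connections common to $J$ and $J'$, divided by $k$.

## Rewiring must outpace memory near capacity

A learner might hope to replace connections at about the rate at which it replaces memories. Near capacity this fails by an exponential factor.

**Theorem 1.** *Any three solutions, for equal or different windows, satisfy*

$$\operatorname{ov}(J^1,J^2)\ge\min\{\operatorname{ov}(J,J^1),\operatorname{ov}(J,J^2)\}-C\sqrt\varepsilon. \tag{3}$$

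*Consequently, every learner has a session with $\operatorname{ov}(J^t,J^{t+1})\le C\sqrt\varepsilon\,\ln(2R)$. A learner with turnover at most $1/4$ has $R\ge\exp(c/\sqrt\varepsilon)$, and it creates or removes at least $k\exp(c/\sqrt\varepsilon)$ connections in total.*

Equation (3) says that the wirings form an approximate ultrametric space. In spin glasses, ultrametricity describes typical samples from the Gibbs measure [13]. Here it has no exceptions, so a learner cannot escape it by visiting rare solutions. In an exact ultrametric space, small steps never add up to a large distance. In an approximate one they do, but only logarithmically.

## Gradual learning fixes the distribution of connection strengths

Let $\Lambda_J(s)$ be the share of $\sum_jJ_j^2$ carried by the $\lceil sk\rceil$ strongest connections. Let $G$ be a standard Gaussian variable, $\Phi$ its distribution function, and $h_2$ the binary entropy in bits. Define

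$$I(q)=1-\mathbb E\,h_2\!\left(\Phi\Big(\sqrt{\tfrac{q}{1-q}}\,G\Big)\right),\qquad I(1)=1. \tag{4}$$

This is the information about the sign of a Gaussian input that is contained in a part of it with relative variance $q$.

**Theorem 2.** *(a) Let solutions $J,J'$ have overlap $s$, and let their common connections carry a share $q$ of $\sum_jJ_j^2$. Then $|I(q)-s|\le C\sqrt\varepsilon$ and $q\ge\Lambda_J(s)-C\sqrt\varepsilon$.*

*(b) Every learner with turnover at most $\delta$ satisfies, for all $t$ and all $s\in[0,1]$,*

$$\big|I(\Lambda_{J^t}(s))-s\big|\le C\sqrt\varepsilon+\delta. \tag{5}$$

By (a), the connections that survive any amount of relearning carry almost as much squared weight as the same number of strongest ones. In this sense, pruning by magnitude is forced.

Part (b) determines the weights. The function $\Lambda_J$ is concave up to rounding, so its slope converges when it does. As $\varepsilon,\delta\to0$, the connection of rank $sk$ therefore has strength

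$$\frac{\sqrt k\,|J_{(sk)}|}{\|J\|_2}\;\longrightarrow\; I'\big(I^{-1}(s)\big)^{-1/2},\qquad 0<s<1. \tag{6}$$

This distribution has no free parameters and fills the interval $[0,\sqrt{\pi\ln2}]$. The fraction of weights below a small value $x$ is of order $x^2$. Weak connections are thus depleted but never absent.

The intuition is a balance of information. Choosing $sk$ connections supplies about $sk\log_2(N/k)\approx sm$ bits, so they can explain at most $s$ bits per association. If they are shared by two solutions, they must explain at least that much, because the remaining connections have to supply the rest twice. A gradual learner passes through every overlap, which gives $I(q)=s$ at every $s$.

## A gap is free offline but costly online

We say that $J$ has *relative gap* $\gamma\in(0,1]$ if all its nonzero weights have magnitude at least $\gamma\|J\|_2/\sqrt k$. We also consider the *gap* + $\ell_1$ model of [6], in which $\sum_j|J_j|=Nw$ and nonzero weights have magnitude at least $\Delta$. That model allows at most $k=\lfloor Nw/\Delta\rfloor$ connections. By Proposition 1, both constraints have the same leading-order capacity as $\ell_0$.

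**Theorem 3.** *The following hold for every $R$, including $R=m$.*

*(a) If $\varepsilon\le c\gamma^2$, every learner whose solutions have relative gap $\gamma$ has turnover at least $c\gamma^2$.*

*(b) In the gap + $\ell_1$ model, any two solutions have overlap at most $C\sqrt\varepsilon$ or at least $1-C\sqrt\varepsilon$. Every learner has a session that retains at most $C\sqrt\varepsilon\,k$ connections.*

A gap in the weights thus produces an overlap gap in the sense of [8]. In the model of [6], the arrival of a single association must at some point replace almost the entire wiring.

## Online learning with a local rule

Theorems 1-3 would be empty if gradual learning near capacity were simply impossible. It is possible.

**Theorem 4.** *Fix $0<\delta\le\varepsilon$, and let $\exp(\delta^{-C})\le R\le m$. There is a randomized polynomial-time rule, using only the current window and its own connections, that produces a learner with turnover at most $\delta$, positive weights, and relative gap $c\sqrt\varepsilon$.*

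With Theorem 1, this shows that turnover $1/4$ requires, and is achieved with, $\exp(\varepsilon^{-\Theta(1)})$ sessions. With Theorem 3(a), it shows that a small relative gap $\gamma$ lowers the load attainable with arbitrarily small turnover by a fraction $\Theta(\gamma^2)$.

The basic operation is a *pass* through the window $W$. Write $\xi_{\mu j}=(2y^\mu-1)(2X_j^\mu-1)$ for the Hebbian product. Each candidate input accumulates one number,

$$e_j=\lambda\prod_{\mu\in W}(1+v_\mu\xi_{\mu j}), \tag{7}$$

and is connected with probability $\min(1,e_j)$. The signal $v_\mu\ge0$ depends only on the desired output and on the postsynaptic input supplied by previously chosen connections.

Connections are organized in levels of decreasing strength, and weaker levels are rebuilt exponentially more often than stronger ones. A few further connections repair the remaining errors. The successive selection of inputs is borrowed from sparse regression codes [14]. Steering by a Föllmer drift [15] followed by a correction stage appears in [10], and multistage correction goes back to Kim and Roche [16].

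## DISCUSSION

Static capacity does not reveal whether a constraint is suitable for online learning. The *gap* and $\ell_0$ constraints store equally many memories in the sparse limit, yet only the second can be used gradually near that limit. Weak connections are needed because they can be exchanged without greatly disturbing the neuron's output.

Our results concern exact storage of random associations at vanishing connection probability. They do not contradict the simulations of [6], which involve moderate sparsity, correlated images, and a tolerance for errors. The exponents in Theorems 1 and 4 do not match: the lower bound has $1/2$, and our construction has about $20$. The correct exponent and the exact online capacity of the *gap* + $\ell_1$ model remain open.

The theory predicts that synapses in a heavily loaded sparse circuit turn over much faster than memories, with lifetimes ordered by strength. The ordering agrees qualitatively with observations of spines [1], although the model is too simple for a numerical comparison.

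## APPENDIX

We first prove an information inequality for arbitrary groups of connections and derive Theorems 1-3 from it. We then analyze a single pass and use it to prove Proposition 1 and Theorem 4. Constants in $O(\cdot)$ are absolute. Constants $c',C'$ may depend on fixed parameters, but not on $N$.

### Standardization of the model

Put $\xi_{\mu0}=2y^\mu-1$ and $J_0=\sum_{j\ge1}J_j-2h$. The $\xi_{\mu j}$, $0\le j\le N$, are independent uniform signs, and Eq. (1) becomes

$$z_\mu=\sum_{j=0}^NJ_j\xi_{\mu j}>0. \tag{A1}$$

We call $z_\mu$ the stability. Index $0$ is not counted as a connection. In the lower bounds we normalize $\sum_{j\ge0}J_j^2=1$, and in the constructions $J_0=0$. Write $L=\ln(N/k)$, so that $kL/m\to\ln2/(1-\varepsilon)$ and $k=o(m)$.

### Mathematical preliminaries

An $M\times n$ matrix of independent signs has norm at most $C(\sqrt M+\sqrt n+t)$, except with probability $2e^{-t^2}$ [17]. A union bound over sets of columns shows that, except with probability $e^{-m}$,

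$$\|\xi x\|_2\le C\sqrt m\,\|x\|_2\quad\text{for all }x\text{ with at most }3k+1\text{ nonzero entries}. \tag{A2}$$

We write $\pi(f)$ for an expectation. Relative entropy satisfies [18]

$$D(\pi\|P)=\sup_f\,[\pi(f)-\ln P(e^f)]. \tag{A3}$$

If $P$ is a product measure, the relative entropy of the marginal on a set of coordinates is a supermodular function of that set.

We use the following facts about the Föllmer drift [15]. For a nonzero function $\psi$ with $0\le\psi\le1$, let

$$\Psi(q,x)=\mathbb E\,\psi(x+\sqrt{1-q}\,G),\qquad b=\partial_x\ln\Psi.$$

Brownian motion on $[0,1]$, reweighted by $\psi$ of its endpoint, solves $dZ_q=b(q,Z_q)\,dq+dB_q$ with $Z_0=0$. The process $b(q,Z_q)$ is a martingale on $[0,1)$, and

$$D\big(Z_q\,\|\,\mathcal N(0,q)\big)=\tfrac12\int_0^qF(q')\,dq',\qquad F(q)=\mathbb E\,b(q,Z_q)^2. \tag{A4}$$

For $\psi=1_{x>0}$, the left side is $I(q)\ln2$. In this case $F(q)=\frac2{1-q}\mathbb E[\Phi'(Y)^2/\Phi(Y)]$ with $Y=\sqrt{q/(1-q)}\,G$. It follows that $I$ is convex, $I'(0)=1/(\pi\ln2)$, and

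$$\frac{c}{\sqrt{1-q}}\le I'(q)\le\frac{C}{\sqrt{1-q}},\qquad I(q)\le q-c\min(q,1-q). \tag{A5}$$

The last bound holds because $q-I(q)$ is concave, nonzero, and vanishes at both ends.

### Information carried by a group of connections

Consider three vectors, which may depend on $\xi$, each with at most $k$ connections and norm at most one. Let the *heavy cell* $H$ consist of index $0$ and the $\lceil\sqrt k\rceil$ strongest connections of each vector. Divide the other connections into seven cells according to which vectors use them. A *group* is a union of cells that includes $H$.

The *field* of a cell in row $\mu$ is the triple of sums $\sum_{j\in\text{cell}}J_j\xi_{\mu j}$, one for each vector. Let $x_\mu$ list all eight fields. Pass to a subsequence of $N$ along which the following limits exist:

- $|A|/k\to s(A)$ for every group $A$, and the positions of any windows, divided by $m$, converge.
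- The law of the fields for a fresh row of independent signs converges to $P$.
- The measure $m^{-1}\sum_\mu\delta_{(\mu/m,\,x_\mu)}$ converges to $d\tau\,\pi^\tau(dx)$, $\tau\in[0,3]$. Tightness follows from Eq. (A2).

Under $P$ the cells are independent and symmetric. All but $H$ are Gaussian, since their weights are at most $k^{-1/4}$. Variances converge, and the fourth moment of each coordinate is at most three times its squared variance.

Using subscripts for marginals, define the information and the *slack* of a group by

$$K(A)=\frac1{\ln2}\int_0^3D(\pi_A^\tau\|P_A)\,d\tau,\qquad d(A)=\frac{s(A)}{1-\varepsilon}-K(A).$$

The slack is analogous to Hrushovski's predimension [19].

**Lemma 1.** *Almost surely, for all choices of vectors and subsequences, and all groups $A,A'$,*

$$d(A)\ge0,\qquad d(A\cap A')+d(A\cup A')\le d(A)+d(A'). \tag{A6}$$

*Proof.* Fix $\eta>0$ and a bounded Lipschitz function $f$ of $\tau$ and the fields in $A$. For deterministic vectors and cells, Markov's inequality shows that

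$$\sum_\mu\big[f(\mu/m,x_\mu)-\ln\mathbb E\,e^{f(\mu/m,x)}\big]\le|A|L+\eta m$$

fails with probability at most $e^{-|A|L-\eta m}$.

A group of size $n\le3k+1$ and its cells can be chosen in at most $e^{nL+O(k)}$ ways. The weights on it can be approximated in norm by a net of any fixed mesh with $e^{C'k}$ points. By Eq. (A2), a fine enough mesh changes the sum by at most $\eta m$. Since $k=o(m)$, the inequality with $2\eta$ holds for all choices at once, except with probability $e^{-c'm}$.

Apply the Borel-Cantelli lemma to a countable dense family of $(f,\eta)$ and pass to the limit. The supremum over $f$ gives $d(A)\ge0$ by Eq. (A3). The second claim holds because $K$ is supermodular and $s$ is additive. ∎

A claim about all solutions that fails for infinitely many $N$ also fails along one of these subsequences. It therefore suffices to prove the limiting inequalities and enlarge the constants.

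Suppose one of the vectors, $J$, is a solution. Let $W\subset[0,3]$ be its limiting window, $V$ the group formed by its support and $H$, and $z$ its stability. For a group $A\subset V$, let $z_A$ be the contribution of $A$ to $z$, and let $u(A)$ be the variance of $z-z_A$ under $P$.

Let $P^*$ be $P$ conditioned on $z>0$, and put $\bar\pi=\int_W\pi^\tau d\tau$. Define $\rho_A=2\Phi(z_A/\sqrt{u(A)})$, read as $2\cdot1_{z>0}$ when $u(A)=0$.

**Lemma 2.** *The following hold for every group $A\subset V$, with $u=u(A)$.*

*(i) $K(V)\ge1$, $d(V)\le2\varepsilon$, and*

$$\int_WD(\pi_V^\tau\|P_V^*)\,d\tau+\int_{W^c}D(\pi_V^\tau\|P_V)\,d\tau\le2\varepsilon. \tag{A7}$$

*Moreover, $D(\bar\pi_V\|P_V^*)\le2\varepsilon$ and $K(A)=\bar\pi(\log_2\rho_A)+O(\varepsilon)$.*

*(ii) $\operatorname{Var}_P z_H\le C\varepsilon$ and $P(|z_A|\le\sqrt u)\ge c\sqrt u$.*

*(iii) $K(A)=I(1-u)+O(\sqrt\varepsilon)$.*

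*Proof.* (i) By Lemma 1, for almost every $\tau$ we have $\pi_V^\tau\ll P_V$ and, since $s(H)=0$, also $\pi_H^\tau=P_H$. For almost every $\tau\in W$ we have $\pi^\tau(z\ge0)=1$.

If $u(H)=0$, these facts would make the symmetric variable $z_H$ nonnegative with variance one, which is impossible. Hence $z$ has a continuous symmetric law under $P$, and $P_A^*$ has density $\rho_A$ with respect to $P_A$.

For $\tau\in W$ it follows that $D(\pi_V^\tau\|P_V)=\ln2+D(\pi_V^\tau\|P_V^*)$. Together with $K(V)\le1/(1-\varepsilon)$, this gives the first three claims. Convexity of $D$ gives the fourth. Finally, $K(A)\ln2-\bar\pi(\ln\rho_A)$ is the left side of Eq. (A7) with $A$ in place of $V$, and marginalization can only decrease it.

(ii) Put $Y=z_H/\sqrt{u(H)}$. By Eq. (A7) and symmetry,

$$2\varepsilon\ge D(P_H\|P_H^*)=-\tfrac12P\big(\ln[4\Phi(Y)\Phi(-Y)]\big)\ge c\,P\big(\min(z_H^2,1)\big).$$

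The fourth-moment bound and the Cauchy-Schwarz inequality make the last expectation at least $\frac14\operatorname{Var}z_H$.

If $u\ge2/3$, the second claim follows from Chebyshev's inequality. Otherwise $z_A$ is the sum of $z_H$ and an independent Gaussian with variance in $[1/4,1]$, so its density on $[-1,1]$ is at least $c$.

(iii) Since $\rho_A\le2$ and $P^*(1/\rho_A)\le1$, the variable $\ln\rho_A$ has bounded exponential moments under $P^*$. Equation (A3) with $f=\pm\sqrt\varepsilon\ln\rho_A$ gives

$$\bar\pi(\log_2\rho_A)=P^*(\log_2\rho_A)+O(\sqrt\varepsilon)=1-P\big(h_2(\rho_A/2)\big)+O(\sqrt\varepsilon).$$

Average $h_2(\rho_A/2)$ over the Gaussian part of $z_A$. The result is a $C$-Lipschitz function of $z_H$, because either $u$ or the variance of that part is at least $1/4$. Replacing $z_H$ by a Gaussian of equal variance therefore changes the expectation by $O(\sqrt\varepsilon)$. After this replacement, $1-P(h_2(\rho_A/2))=I(1-u)$. ∎

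We record four consequences. Let $S$ be a set of connections of a solution, and let $q_S$ be its share of $\sum_{j\ge1}J_j^2$. By (ii), $q_S=1-u(S\cup H)+O(\varepsilon)$. By Eq. (A5), $I$ is Hölder continuous with exponent $1/2$.

First, take the restriction of $J$ to $S$ as the second vector. Lemmas 1 and 2 give

$$I(q_S)\le|S|/k+C\sqrt\varepsilon. \tag{A8}$$

Second, if $J'$ is another solution, with group $V'$, then Eq. (A6) gives $d(V\cap V')\le4\varepsilon$. Hence

$$|S|/k=I(q_S)+O(\sqrt\varepsilon)\quad\text{for }S=\operatorname{supp}J\cap\operatorname{supp}J'. \tag{A9}$$

Third, $K(V)\ge1$ shows that every solution has at least $(1-2\varepsilon)k$ connections.

Fourth, solutions for disjoint windows have overlap at most $11\varepsilon$. Indeed, every $\tau$ lies outside one of the two windows, so Eq. (A7) gives $K(V\cap V')\le6\varepsilon$. Thus $s(V\cap V')\le10\varepsilon$.

### Ultrametricity of the solutions (Theorem 1)

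Let $A_1,A_2$ be the groups that $J$ shares with $J^1,J^2$. Put $A_0=A_1\cap A_2$ and $A_3=A_1\cup A_2$, and write $\rho_i=\rho_{A_i}$ and $u=u(A_0)$. By Eq. (A6), $d(A_1),d(A_2)\le4\varepsilon$ and $d(A_0)\le8\varepsilon$.

Under $P$, the variables $\zeta_i=z_{A_i}-z_{A_0}$, $i=1,2$, are independent Gaussians. Call their variances $r_1,r_2$. We claim that

$$\min(r_1,r_2)\le C\sqrt{\varepsilon u}. \tag{A10}$$

We may assume $r_1r_2>0$. Since $s$ is additive and $d\ge0$,

$$K(A_3)+K(A_0)-K(A_1)-K(A_2)\le8\varepsilon.$$

Define $\tilde\rho=\rho_1\rho_2/\rho_0$. This is a probability density with respect to $P$. Under it, $\zeta_1$ and $\zeta_2$ are independent given $z_{A_0}$, and each pair $(z_{A_0},\zeta_i)$ has its $P^*$ law.

By Lemma 2(i), the function $f=\ln(\rho_3/\tilde\rho)$ has $\bar\pi(f)\le C\varepsilon$. Applying Eq. (A3) to $-f/2$ gives

$$P\big(\sqrt{\rho_3\tilde\rho}\,\big)=P^*(e^{-f/2})\ge1-C\varepsilon.$$

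Thus $P((\sqrt{\rho_3}-\sqrt{\tilde\rho})^2)\le C\varepsilon$. Under both laws, each $\zeta_i$ has density at most $2$ relative to its Gaussian law. The Cauchy-Schwarz inequality therefore yields

$$\big|P\big(\zeta_1\zeta_2(\rho_3-\tilde\rho)\big)\big|\le C\sqrt{\varepsilon r_1r_2}.$$

We now evaluate the two terms. By symmetry, $P(\zeta_1\zeta_2\rho_3)=P^*(\zeta_1\zeta_2)=P(\zeta_1\zeta_2)=0$. Under $\tilde\rho$, Gaussian integration by parts gives $\mathbb E[\zeta_i\mid z_{A_0}]=r_i\,\partial\ln\rho_0$, where the derivative is in $z_{A_0}$. Hence, by Lemma 2(ii),

$$P(\zeta_1\zeta_2\tilde\rho)=r_1r_2\,P^*\big((\partial\ln\rho_0)^2\big)\ge\frac{c\,r_1r_2}{u}\,P(|z_{A_0}|\le\sqrt u)\ge\frac{c\,r_1r_2}{\sqrt u}.$$

This proves Eq. (A10). For the index $i$ with the smaller $r_i$, Lemma 2(iii) and Eq. (A5) give

$$s(A_i)-s(A_0)=I(1-u+r_i)-I(1-u)+O(\sqrt\varepsilon)\le\frac{Cr_i}{\sqrt u}+O(\sqrt\varepsilon)=O(\sqrt\varepsilon).$$

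All but $o(k)$ members of $A_0$ are shared by $J^1$ and $J^2$, so Eq. (3) follows.

Now bisect a chain of solutions repeatedly, as in Gromov's tree approximation [20]. If the chain has $n$ steps, each with overlap at least $x$, its endpoints have overlap at least $x-C\sqrt\varepsilon\lceil\log_2n\rceil$. Sessions $0$ and $R$ have disjoint windows, so some step between them has overlap at most $C\sqrt\varepsilon\ln(2R)$.

Finally, suppose the turnover is at most $1/4$. Cut the first $R$ sessions into $n\le R$ segments, each with at most $k/2$ changes and all but the last with at least $k/4$. The endpoints of each segment have overlap at least $1/4$. The chain bound gives $1/4\le C\sqrt\varepsilon\ln(2n)$. This bounds both $R$ and the total number of changes, which is at least $(n-1)k/4$. ∎

### Distribution of connection strengths (Theorem 2)

The first claim in (a) is Eq. (A9). Equation (A8), applied to the strongest connections, gives $I(\Lambda_J(s))\le s+C\sqrt\varepsilon$. Since $I'\ge c$, the second claim follows. This also proves the upper bound in Eq. (5).

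The lower bound is trivial for $s\le11\varepsilon$. Otherwise, move from session $t$ toward whichever of $t\pm R$ exists. Stop at the first session whose overlap with $J^t$ is at most $s$. That overlap is at least $s-\delta-2\varepsilon$, and the common connections carry a share at most $\Lambda_{J^t}(s)$. Equation (A9) finishes the proof. ∎

### Barriers created by a gap (Theorem 3)

(a) Let $J$ have relative gap $\gamma$, and let $J'$ be any solution. Put $A=V\cap V'$ and $\theta=s(V)-s(A)$. Since $J_0^2\le C\varepsilon$, we have $u=u(A)\ge\gamma^2\theta/2$.

From $d(V)\ge0$ and $d(A)\le4\varepsilon$ we get $K(V)-K(A)\le2\theta+4\varepsilon$. Lemma 2(i) turns this into

$$-\bar\pi\big(\ln(\rho_A/2)\big)\le C(\theta+\varepsilon).$$

On the other hand, Eq. (A3) gives $\bar\pi(\ln(\rho_A/2))\le2\varepsilon+\ln P^*(\rho_A/2)$. By Lemma 2(ii),

$$1-P^*(\rho_A/2)=2P\Big(\frac{\rho_A}2\big(1-\frac{\rho_A}2\big)\Big)\ge c\sqrt u.$$

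Therefore $\gamma\sqrt\theta\le C_1(\theta+\varepsilon)$ for an absolute constant $C_1\ge1$. Set $\theta_0=\gamma^2/(16C_1^2)$. If $\varepsilon<\theta_0$, this inequality excludes every $\theta\in[\theta_0,2\theta_0]$.

The number of connections of $J^0$ absent from $J^t$, divided by $k$, starts at zero and is at least $1-13\varepsilon$ at $t=R$. It must jump over the excluded interval, so the turnover is at least $\theta_0$.

(b) A solution has at least $(1-2\varepsilon)k$ connections, so the sum of $|J_j|-\Delta$ over them is at most $3\varepsilon k\Delta$. At most $3\sqrt\varepsilon\,k$ weights exceed $(1+\sqrt\varepsilon)\Delta$. By Eq. (A8), these carry a share $O(\sqrt\varepsilon)$. Hence $\|J\|_2^2\le(1+C\sqrt\varepsilon)k\Delta^2$.

Let another solution share $sk$ connections with $J$, carrying a share $q$. Each unshared weight of $J$ has magnitude at least $\Delta$, so $q\le s+C\sqrt\varepsilon$. Equations (A9) and (A5) now give

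$$s-C\sqrt\varepsilon\le I(q)\le q-c\min(q,1-q)\le s+C\sqrt\varepsilon-c\min(q,1-q).$$

Thus $q$ is within $O(\sqrt\varepsilon)$ of $0$ or $1$, and so is $s$. The overlap with $J^0$ must at some session drop from the upper range to the lower one. That session retains $O(\sqrt\varepsilon\,k)$ connections. ∎

### Passes and the repair of errors

Given $v$, a quota $\ell$, and a pool of $n$ unused inputs, a pass applies Eq. (7) with $\lambda=4\ell/n$. It scans the pool until $\ell$ inputs are connected. Let $Q_v$ be the law of independent signs with means $v_\mu$, where $v_\mu=0$ outside the window. Then $e_j/\lambda$ is the density of $Q_v$ with respect to the uniform law $Q_0$.

**Lemma 3.** *Suppose $v\ge0$, $\max_\mu v_\mu\to0$, $\lambda\le C'e^{-L}$, and $\|v\|_2^2\le2(1-\omega)L$ for a fixed $\omega>0$. For large $N$, outside an event of probability $e^{-\ell/4}$, the chosen columns coincide with $\ell$ independent samples from a law $\tilde Q\le2Q_v$. Under $\tilde Q$, coordinate $\mu$ has mean in $[v_\mu/2,2v_\mu]$.*

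*Proof.* Under $Q_v$, the variable $\ln(e_j/\lambda)$ has mean $(\frac12+o(1))\|v\|_2^2$ and variance $O(L)$. Chebyshev's inequality gives $Q_v(e_j\le1/4)\ge1/2$. The acceptance probability $\lambda'$ therefore lies in $[\lambda/2,\lambda]$.

With an unlimited pool, the accepted columns are independent with law $\min(1,e_j)Q_0/\lambda'\le2Q_v$. By Chernoff's bound, more than $n$ candidates are needed with probability at most $e^{-\ell/4}$.

Write $e_j=e'(1+v_\mu\xi_{\mu j})$. Given $e'$, the $Q_0$-mean of $\xi_{\mu j}\min(1,e_j)$ lies in $[0,e'v_\mu]$, and equals $e'v_\mu$ when $e'\le1/2$. Moreover, $Q_0(e')=\lambda$ and $Q_0(e'1_{e'\le1/2})=\lambda Q_v(e'\le1/2)\ge\lambda/2$. Dividing by $\lambda'$ gives the bounds on the mean. ∎

**Lemma 4.** *Let $\beta>0$ be fixed and smaller than an absolute constant, and put $\kappa=8\beta^{1/4}$. Suppose the stabilities on a window are independent of the last $N/2$ columns and satisfy*

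$$\sum_\mu(\kappa-z_\mu)_+^2\le\beta^2m/16,\qquad\min_\mu z_\mu\ge-\ln m. \tag{A11}$$

*Except with probability $m^{-2}$, a sequence of $O(\ln\ln m)$ passes makes all stabilities positive. It adds at most $3\beta k$ connections of weight $k^{-1/2}$ from those columns.*

*Proof.* Put $\beta_r=2^{-r}\beta$, $\kappa_0=\kappa$, and $\kappa_{r+1}=\kappa_r-\beta_r^{1/4}$. All $\kappa_r$ are positive. Before round $r$, we maintain shortfalls $\eta_\mu=(\kappa_r-z_\mu)_+$ with

$$\|\eta\|_2^2\le\beta_r^2m/16,\qquad\max_\mu\eta_\mu\le2\ln m.$$

Round $r$ uses a fresh pool of $\lfloor2^{-r-2}N\rfloor$ inputs, quota $\ell=\lceil\beta_rk\rceil$, and $v=2\sqrt k\,\eta/\ell$. We stop after the first round with $\beta_r\le(\ln m)^{-4}$. Then $\max v_\mu\to0$ and $\|v\|_2^2\le m/(4k)\le L$, so Lemma 3 applies.

Under either $\tilde Q$ or $Q_v$, the mean increase of $z_\mu$ is at least $\eta_\mu$. Under either law, Hoeffding's inequality bounds the next shortfall $\eta'_\mu$ by

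$$\mathbb P(\eta'_\mu>t)\le\exp\Big(-\frac{t^2}{4\beta_r}-\frac1{4\sqrt{\beta_r}}\Big),\qquad t\ge0.$$

A union bound maintains the condition on the maximum. In the last round it gives $\eta'=0$.

Under $Q_v$ the coordinates are independent, and integrating the tail gives $\mathbb E\exp(\eta_\mu'^2/8\beta_r)\le1+e^{-1/(4\sqrt{\beta_r})}$. Since $\tilde Q\le2Q_v$, the actual probability that $\|\eta'\|_2^2>\beta_{r+1}^2m/16$ is at most

$$2^\ell\exp\big(me^{-1/(4\sqrt{\beta_r})}-\beta_rm/512\big)\le e^{-c\beta_rm}.$$

Here we used that $\beta$ is small and $k=o(m)$. All failure probabilities decay faster than any power of $m$, and the quotas sum to at most $3\beta k$. ∎

### Capacity with equal weights (Proposition 1)

By Cover's bound [4], perceptrons with $k$ connections realize at most $\binom Nk\,2\sum_{i\le k}\binom{M-1}i$ labelings of $M$ inputs. For $M=O(kL)$ this is $e^{(1+o(1))kL}$, which proves the first claim.

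Every window lies in one of $O(1/\varepsilon)$ fixed blocks of length $(1+\varepsilon/2)m$. After halving $\varepsilon$, it therefore suffices to treat one window.

Let $k'=\lfloor(1-3\beta)k\rfloor$. From the first half of the inputs, form $k'$ sections of $n=\lfloor N/2k\rfloor$ inputs each. A choice $\sigma$ of one input per section, with weights $k^{-1/2}$, gives stabilities $z_\mu(\sigma)$. Put $p_0=\mathbb P(z_\mu(\sigma)\ge\kappa)$, with $\kappa=8\beta^{1/4}$. By the central limit theorem, we can fix $\beta$ so small that $m\ln(1/p_0)\le k'\ln n$.

Define a planted law by drawing $\sigma$ uniformly and conditioning every row on $z_\mu(\sigma)\ge\kappa$. The planted matrix has density

$$\mathcal D=n^{-k'}\sum_{\sigma'}\prod_\mu\frac{1_{z_\mu(\sigma')\ge\kappa}}{p_0}.$$

For a set $S$ of sections, let $\rho_S(\mu)$ be the planted density of the entries of row $\mu$ selected by $\sigma$ in those sections. Under the planted law, $\rho_S\le1/p_0$ and $\mathbb E(1/\rho_S)\le1$. Supermodularity and exchangeability give $\mathbb E\ln\rho_S\le(|S|/k')\ln(1/p_0)$.

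Group the $\sigma'$ by the set $S$ on which they agree with $\sigma$. As in [21], use Jensen's inequality to average the unselected columns inside the logarithm:

$$\mathbb E\ln\mathcal D\le\mathbb E\ln\sum_Sn^{-|S|}\prod_\mu\rho_S(\mu)\le k'\ln2+\mathbb E\max_S\sum_\mu\big(\ln\rho_S(\mu)-\mathbb E\ln\rho_S\big).$$

The maximum is over $2^{k'}$ sums of $m$ independent centered variables with bounded exponential moments. Hence $\mathbb E\ln\mathcal D=O(\sqrt{mk})=o(m)$.

We now use Marton's coupling [22]. Let $g_\mu$ be the density of planted row $\mu$ given the earlier planted rows, but not $\sigma$. Let $t_\mu$ be its total variation distance from the uniform law. Pinsker's inequality and the chain rule give $\sum_\mu\mathbb E\,t_\mu^2=o(m)$.

Keep row $\mu$ with probability $\min(1,1/g_\mu)$. Otherwise redraw it from the density $(1-g_\mu)_+/t_\mu$, using fresh randomness. The resulting matrix is uniform. Given the earlier planted rows, a redraw has probability $t_\mu$, and its density is at most $1/t_\mu$.

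If $f\ge0$ vanishes on $[\kappa,\infty)$, the Cauchy-Schwarz inequality therefore gives, for the resulting matrix,

$$\mathbb E\,f(z_\mu(\sigma))\le\|f\|_2\;\mathbb E\sqrt{t_\mu}.$$

The norm is taken under the law of the stability of a uniform row. Choosing $f=(\kappa-z)_+^2$ and $f=1_{z<-\ln m}$ proves Eq. (A11) with probability tending to one. Lemma 4 completes the solution with connections of the same weight. ∎

### Construction and analysis of the online rule (Theorem 4)

Put $\omega=\varepsilon/20$. Replacing $\delta$ by $\delta/20$, we may assume $\delta\le\omega$.

**The drift.** Apply the Föllmer construction to

$$\psi(x)=\exp\Big(-\int_x^\infty b_1(x')\,dx'\Big),\qquad b_1(x)=\Big(\frac4{\max(x-\delta,\delta^2)}-\frac4\omega\Big)_+.$$

The drift $b$ is a weighted average of $b_1$. Its derivative is the weighted average of $b_1'$ plus a variance. The function $\psi$ is log-concave, and so is $\Psi(q,\cdot)$ by Prékopa's theorem [23]. Thus

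$$0\le b\le4\delta^{-2},\qquad-4\delta^{-4}\le\partial_xb\le0.$$

Write $y=x-\delta$. We have $\psi=1$ for $y\ge\omega$, and $\psi\le C(y/\omega)^4$ for $\delta^2\le y\le\omega$. For $y\le\delta^2$ we have $\psi\le C(\delta^2/\omega)^4e^{-3(1-y/\delta^2)}$.

The density of $Z_1$ is $\psi\Phi'/\Psi(0,0)$, and $\Psi(0,0)\ge\frac12-\omega$. The function $F$ is increasing, with $F(0)=(\mathbb EZ_1)^2$ and $F(1)=\mathbb E\,b_1(Z_1)^2$. Direct integration and Eq. (A4) give

$$c\le F\le C/\omega,\qquad\tfrac12\int_0^1F\,dq\le\ln2+3\omega,\qquad\mathbb E(\delta-Z_1)_+^2\le C\delta^{10}. \tag{A12}$$

**The levels.** Let $T=\lceil\delta^{-20}\rceil$ and $q_i=i/T$. Level $i=0,\dots,T-1$ consists of $\ell_i$ connections of weight $a_i$, where

$$\ell_i=\Big\lceil\frac{(1+2\omega)F(q_i)\,m}{2LT}\Big\rceil,\qquad a_i=(T\ell_i)^{-1/2}.$$

By Eq. (A12), $\sum_i\ell_i\le(1-\varepsilon/2)k$, $\ell_i\le C\delta^{19}k$, and $c\omega/k\le a_i^2\le C/k$.

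Let $x_{i,\mu}$ be the stability contributed by the current levels below $i$. To *build* level $i$, discard its old connections and run a pass with $v_\mu=a_i\,b(q_i,x_{i,\mu})$ on the current window.

**The schedule.** Put $R_0=2^T\lceil\delta^{-16}\rceil$, and suppose $R\ge R_0$. Tick $n$ occurs at session $n\lfloor R/R_0\rfloor$. At tick $0$, build all levels in order. Thereafter, rebuild level $0$ at multiples of $2^{T-1}$, and level $i\ge1$ at odd multiples of $2^{T-1-i}$. This schedule has three properties:

- Each later tick rebuilds exactly one level.
- Since level $i$ was last built, at most one rebuild of a lower level has occurred.
- At most $\delta^{16}m+1$ rows of the current window arrived after the oldest current level was built. Call the other rows *mature*.

There are at most $T+4R_0$ builds. Give each its own equal share of the first half of the inputs, so that $\lambda\le C'e^{-L}$. In every session, discard the previous repair connections and apply Lemma 4 with $\beta=(\delta/8)^4$. The levels never depend on the repair columns.

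**An ideal process.** Suppose first that every build draws its columns from $Q_v$. The rows are then independent.

In a row of the window, a build contributes $b(q_i,x_{i,\mu})/T$ plus a centered noise. In other rows it contributes only the noise. Conditionally on the past, the noise is a sum of $\ell_i$ independent terms of size $O(k^{-1/2})$, with total variance $(1+o(1))/T$. The noises of all builds therefore converge jointly to independent $\mathcal N(0,1/T)$ variables, with uniform subgaussian bounds. The convergence is uniform over rows and sessions, since only boundedly many patterns of window membership occur at the ticks.

In this limit, a mature row satisfies

$$x_{i+1}=x_i+b(q_i,x_i+\chi_i)/T+g_i,$$

where $g_i$ is the noise of the current level $i$. The mismatch $\chi_i$ is either zero or the difference between two builds of one lower level. Hence $\|\chi_i\|_{L^2}\le CT^{-1/2}$.

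Drive $Z$ by a Brownian motion with increments $g_i$. Then

$$Z_{q_{i+1}}=Z_{q_i}+b(q_i,Z_{q_i})/T+g_i+r_i,\qquad\|r_i\|_{L^2}\le\frac{\sqrt{F(q_{i+1})-F(q_i)}}{T},$$

where the bound follows from the martingale property. The map $x\mapsto x+b(q_i,x)/T$ is 1-Lipschitz, so the errors at most add:

$$\|x_i-Z_{q_i}\|_{L^2}\le C\delta^{-4}T^{-1/2}+\sqrt{F(1)/T}\le C\delta^6,\qquad0\le i\le T.$$

For mature rows, this and Eq. (A12) give

$$\mathbb E\,b(q_i,x_i)^2\le(1+C\delta^2)F(q_i),\qquad\mathbb E(\delta-x_T)_+^2\le C\delta^{10}.$$

For the other rows both expectations are $O(\delta^{-4})$, so those rows add $O(\delta^{12})$ to the window averages.

By independence of the rows and Bernstein's inequality, the following hold except with probability $e^{-c'm}$. At every build,

$$\|v\|_2^2\le a_i^2m(1+\omega/2)F(q_i)\le2(1-\omega)L.$$

At every session,

$$\sum_{\mu\in W}(\delta-x_{T,\mu})_+^2\le C\delta^{10}m\le\beta^2m/16.$$

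**The actual process.** Until the first violation of the bound on $\|v\|_2$, Lemma 3 applies to every build. Apart from the exponentially unlikely exhaustion of a pool, the joint law of the chosen columns is then at most $2^{C'k}=e^{o(m)}$ times the ideal law. Both displayed bounds therefore hold for the actual process with probability tending to one.

Lemma 3 also makes the conditional mean contribution of each build to each row nonnegative. Hoeffding's inequality then gives $x_{T,\mu}\ge-\ln m$ in all rows and sessions, except with probability $C'me^{-c'(\ln m)^2}$.

Thus Eq. (A11) holds in every session, with $\kappa=\delta$. Lemma 4 and a union bound over at most $2m+1$ sessions show that every window is stored.

The number of connections is at most $(1-\varepsilon/2+3\beta)k\le k$. One session changes at most $(C\delta^{19}+6\beta)k\le\delta k$ of them. Finally, $\|J\|_2^2\le2$, and all nonzero weights are at least $c\sqrt{\varepsilon/k}$, which gives the stated relative gap. ∎

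## REFERENCES

[1] A. Holtmaat et al., Transient and persistent dendritic spines in the neocortex in vivo, *Neuron* 45, 279 (2005).

[2] D. C. Mocanu et al., Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science, *Nat. Commun.* 9, 2383 (2018).

[3] U. Evci et al., Rigging the lottery: making all tickets winners, *ICML* (2020).

[4] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* EC-14, 326 (1965).

[5] M. Bouten, A. Engel, A. Komoda, and R. Serneels, Quenched versus annealed dilution in neural networks, *J. Phys. A* 23, 4643 (1990).

[6] M. M. J. Baig and A. Stepanyants, Sparse learning enabled by constraints on connectivity and function, arXiv preprint (2024).

[7] Y. Xu, M. Ohzeki, and Y. Kabashima, Storage capacity of perceptron with variable selection, arXiv:2512.01861.

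[8] D. Gamarnik, The overlap gap property: a topological barrier to optimizing over random structures, *PNAS* 118, e2108492118 (2021).

[9] B. Huang, M. Sellke, and N. Sun, Algorithmic threshold for high-dimensional projection pursuit I: general theory, arXiv:2608.29416.

[10] S. Jo and T. Lee, The exact online threshold for the asymmetric binary perceptron, arXiv:2609.02124.

[11] D. Zhang and H. Sun, Query complexity and noise sensitivity share a threshold in the binary perceptron, arXiv:2612.24697.

[12] D. Barbier, Finding the right path: statistical mechanics of connected solutions in constraint satisfaction problems, arXiv:2505.20954.

[13] D. Panchenko, The Parisi ultrametricity conjecture, *Ann. Math.* 177, 383 (2013).

[14] R. Venkataramanan, T. Sarkar, and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, arXiv:1212.1707.

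[15] H. Föllmer, An entropy approach to the time reversal of diffusion processes, in *Stochastic Differential Systems* (Springer, 1985); J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Stat.* 49, 885 (2013).

[16] J. H. Kim and J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, *J. Comput. Syst. Sci.* 56, 223 (1998).

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Theorem 4.4.5.

[18] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations* (Wiley, 1997).

[19] E. Hrushovski, A new strongly minimal set, *Ann. Pure Appl. Logic* 62, 147 (1993).

[20] M. Gromov, Hyperbolic groups, in *Essays in Group Theory* (Springer, 1987).

[21] J. Hou and G. Kramer, Informational divergence approximations to product distributions, *Canadian Workshop on Information Theory* (2013).

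[22] K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inf. Theory* 32, 445 (1986).

[23] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34, 335 (1973).
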